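\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\KDI}{K_{DI}^{iid,\hx}}
\newcommand{\Kred}{K^{\downarrow,\hx}}
\newcommand{\Et}{E_{sq}^{\rm tree}}
\newcommand{\Ec}{E_{sq}^{c}}
\newcommand{\Emin}{E_{sq}^{c,\min}}

\begin{document}

\title{Limitations on device-independent conference key agreement beyond a single attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a new upper bound on the rate of device-independent conference key agreement among $N$ parties. It applies to independent and identically distributed devices whose key-generating inputs are fixed or announced, with arbitrary classical post-processing. It never exceeds the reduced c-squashed entanglement of Horodecki, Winczewski, and Das. Unlike that bound, it uses up to $N-1$ different attacks at once, one for each edge of a tree. For every $N\geq3$ we construct a device whose key rate equals the new bound, $1/(N-1)$, although every realization of its full statistics would give rate at least $1$ if the parties knew that realization. Every bound based on a single attack is therefore too large by a factor of at least $N-1$ on this device. We also show that, for the parity Clauser--Horne--Shimony--Holt protocol with one depolarized qubit and any $N\geq2$, the new bound vanishes on a small noise interval where the reduced c-squashed entanglement is positive for every grouping of the parties.
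\end{abstract}

\maketitle

\section{Introduction}

Device-independent (DI) cryptography derives secrecy from observed statistics, without a model of the apparatus that produced them~\cite{E91,Pir09}. In DI conference key agreement (DI-CKA), $N$ parties use such statistics to establish one common secret key. Protocols for this task have been built on the parity Clauser--Horne--Shimony--Holt (CHSH) game~\cite{RMW18,IRBT26}. Upper bounds tell us how much better post-processing could still achieve.

For two parties, upper bounds were developed in Refs.~\cite{KWW20,CFH21,AL21,FBL21,KHD21,LBF22}. Horodecki, Winczewski, and Das~\cite{HWD22} treated $N$ parties who hold independent and identically distributed (iid) devices and generate the key from a fixed input $\hx$. Their main theorem bounds the rate by the reduced c-squashed entanglement,
\begin{equation}\label{eq:old}
\KDI\leq\Ec:=\inf\frac{I(A_1:\ldots:A_N|E')}{N-1}.
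\end{equation}
Here $A_i$ is the output of party $i$. The infimum runs over the devices compatible with the statistics and over the channels $E\to E'$ acting on the system of the adversary, Eve. Related bounds were obtained in parallel in Ref.~\cite{PKBW23}. For a known source, one can do better by replacing the channel on $E$ with a less-noisy comparison~\cite{GA10,GGK20}. Comparisons with an auxiliary adversary have recently established bound information~\cite{PGR26} and the exact two-way thresholds of the six-state and BB84 protocols~\cite{SBE26,MS26,Shi26}.

The rate bounds just listed fix one attack and limit the key that can be distilled against it. None of them can fall below $\Kred$, the smallest device-dependent (DD) rate among the compatible attacks. A DI protocol, however, has to be secure against all of these attacks without knowing which one takes place. In this paper we turn that requirement into a bound.

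Our first result (Theorem~\ref{thm:main}) holds in the setting of Eq.~\eqref{eq:old}. Group the parties into $m\geq 2$ blocks with outputs $Y_1,\ldots,Y_m$, and join the blocks by a tree $T$. Attach a system $G_e$ to each edge $e$, and add a common system $J$. We require that each pair $JG_e$ be accessible to Eve in some compatible attack, which may depend on $e$. Then
\begin{equation}\label{eq:new}
\KDI\leq\Et:=\inf\frac{I_T}{m-1}\leq\Ec,
\end{equation}
where
\begin{equation}\label{eq:IT}
I_T:=\sum_{k=1}^mS(Y_kG_{(k)}|J)-\sum_{e\in T}S(G_e|J)-S(YG|J).
\end{equation}
Here $G_{(k)}$ collects the systems on the edges at vertex $k$, while $Y$ and $G$ collect all the $Y_k$ and all the $G_e$.

Our second result (Theorem~\ref{thm:gap}) shows how much can be gained. For every $N\geq3$ there is a device for which, with its full statistics tested,
\begin{equation}
\KDI=\Et=\frac1{N-1},\qquad \Kred=\Ec=1 .
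\end{equation}
The new bound is exact there, and no sharpening of a single-attack bound can come close to it. The ratio $\Kred/\Et$ never exceeds $N-1$ (Corollary~\ref{cor:factor}).

Finally, we study the parity CHSH protocol on a Greenberger--Horne--Zeilinger (GHZ) state. Reference~\cite{HWD22} found no zero-key noise regime for it, and asked whether a different attack or a different bound is needed. Both help. For the tripartite device considered there, an explicit attack gives zero key for depolarizing noise $\nu\geq0.088$, well inside the region of Bell violation (Proposition~\ref{prop:three}). With noise on one qubit and any $N\geq2$, there is a narrow interval on which $\Et=0$, while Eq.~\eqref{eq:old} stays positive even after optimization over attacks and groupings (Theorem~\ref{thm:chsh}). These two applications use one attack each. The second rests on the less-noisy comparison built into our notion of accessibility.

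Several ideas are borrowed. Groupings of the parties appear in the bounds of Csisz\'ar and Narayan~\cite{CN04}, and our monotonicity lemma extends the one for total correlation~\cite{CMS02,HWD22}. Expressions like Eq.~\eqref{eq:IT} are familiar from junction trees~\cite{Lau96}. The key outputs of the device in Theorem~\ref{thm:gap} form a pairwise independent network, and we use tree packing on it as in Ref.~\cite{NYB10}. That ignorance of the wiretapper's position can lower a secrecy rate is known in secure network coding~\cite{CHK13}; see also the compound wiretap channel~\cite{LKPS09}. To our knowledge, the tree bound and the separation of $\KDI$ from $\Kred$ are new.

Section~\ref{sec:setting} fixes the scenario, and Section~\ref{sec:bound} proves the bound. Section~\ref{sec:gap} constructs the gap. Section~\ref{sec:chsh} treats the parity CHSH protocol, and Section~\ref{sec:end} lists open problems. The standard facts we quote are stated in the Appendix.

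\section{Device-independent key rates and single-attack bounds}\label{sec:setting}

In this section we recall the scenario of Ref.~\cite{HWD22} and the bounds with which we compare.

A \emph{device} consists of an $N$-partite state on separable Hilbert spaces and local measurements with finitely many inputs and outputs. Fix an honest device. In the dev scenario, a device is \emph{compatible} if it has the same behavior $P(\mathbf a|\mathbf x)$ as the honest one. In the par scenario, it need only reproduce selected parameters. Sections~\ref{sec:setting} and~\ref{sec:bound} apply to both. All our examples are in the dev scenario.

Purify a compatible device, give the purifying system $E$ to Eve, and apply the input $\hx$. The result is a state $\rho_{\bA E}$ that is classical on $\bA=A_1\ldots A_N$. We call such a state an \emph{attack}.

A \emph{protocol} acts on $n$ copies of $\bA$. Each party has finite private randomness. The parties take turns to broadcast finitely many finite messages, each a function of the speaker's data and the earlier messages. We write $C$ for the transcript. Party $i$ then computes an $\ell$-bit string $K_i$. The protocol is \emph{$\varepsilon$-secure} against $\rho_{\bA E}$ if, on input $\rho_{\bA E}^{\otimes n}$, the state of $K_1\ldots K_NCE^n$ is within trace distance $\varepsilon$ of a state in which the keys are equal, uniform, and independent of $CE^n$.

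\begin{definition}[cf.~\cite{HWD22}]\label{def:rate}
The rate $\KDI$ is the supremum of $\limsup_n\ell_n/n$ over sequences of protocols that are $\varepsilon_n$-secure against every attack, with $\varepsilon_n\to0$. The rate $K_{DD}(\rho_{\bA E})$ is defined in the same way for the single attack $\rho_{\bA E}$. The reduced DD rate $\Kred$ is the infimum of $K_{DD}$ over attacks.
\end{definition}

Reference~\cite{HWD22} also admits approximately compatible devices. This only adds attacks, so our upper bounds hold under that convention too. Our achievability statements refer to exact compatibility.

\begin{remark}\label{rem:announced}
Inputs $\mathbf x$ that are drawn iid and announced are covered by appending $\mathbf x$ to each $A_i$ and to $E$. Section~\ref{sec:bound} applies without change.
\end{remark}

Entropies are in bits. In $S(\cdot|\cdot)$ the first system is always finite dimensional. The chain rule and strong subadditivity then hold for any separable conditioning system~\cite{Kuz11}. The conditional total correlation is
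\begin{align}
I(Y_1:\ldots:Y_m|J)&:=\sum_kS(Y_k|J)-S(Y_1\ldots Y_m|J)\nonumber\\
&=\sum_{k=2}^mI(Y_k:Y_1\ldots Y_{k-1}|J).\label{eq:total}
\end{align}
Let $\Emin$ be the infimum of $I(Y_1:\ldots:Y_m|E')/(m-1)$ over attacks, channels $E\to E'$, and partitions of the parties into $2\leq m\leq N$ blocks. Merging parties cannot lower a key rate, so Theorem~1 of Ref.~\cite{HWD22} gives
\begin{equation}\label{eq:chain}
\KDI\leq\Kred\leq\Emin\leq\Ec .
\end{equation}
Bounds by reduced entanglement measures~\cite{CFH21,KHD21,HWD22} also lie above $\Kred$, because they bound the key distillable from the unmeasured state.

\section{Reduced tree-squashed entanglement bound}\label{sec:bound}

In this section we define the new measure and prove that it bounds the key rate. We first expand $I_T$ into conditional mutual informations, and then show that public discussion cannot increase it.

\begin{definition}
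A \emph{tree extension} consists of a partition of the parties into $m\geq2$ blocks with outputs $Y_1,\ldots,Y_m$, a tree $T$ whose vertices are the blocks, and a state $\omega_{\bA JG}$ that is classical on $\bA$. The system $G=\bigotimes_{e\in T}G_e$ has one finite-dimensional quantum factor for each edge, and $J$ is an arbitrary quantum system. Its \emph{tree information} $I_T(\omega)$ is given by Eq.~\eqref{eq:IT}.
\end{definition}

\begin{lemma}\label{lem:expand}
Root $T$ at any vertex and number the vertices so that parents precede children. Let $e_k$ join $k$ to its parent. Let $V_k$ be the set of systems $Y_kG_{(k)}$, and let $V_{<k}=\bigcup_{j<k}V_j$. Then
\begin{equation}\label{eq:expand}
I_T=\sum_{k=2}^mI\big(V_k\setminus G_{e_k}:V_{<k}\setminus G_{e_k}\,\big|\,JG_{e_k}\big).
\end{equation}
In particular, $I_T\geq0$, and local processing of the $Y_k$ does not increase $I_T$.
\end{lemma}

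\begin{proof}
The only system common to $V_k$ and $V_{<k}$ is $G_{e_k}$. The $k$th term therefore equals
\[
S(V_k|J)-S(G_{e_k}|J)+S(V_{<k}|J)-S(V_{<k+1}|J).
\]
The last two entropies telescope to $S(V_1|J)-S(YG|J)$, which gives Eq.~\eqref{eq:IT}. The other claims follow from strong subadditivity, since no $Y_k$ is conditioned on in Eq.~\eqref{eq:expand}.
\end{proof}

\begin{lemma}\label{lem:monotone}
Run any protocol on $n$ copies of a tree extension $\omega$. For each edge $e$, choose parties $i(e)$ and $j(e)$, one from each of its two end blocks. Then
\begin{equation}
\sum_{e\in T}I\big(K_{i(e)}:K_{j(e)}\,\big|\,J^nG_e^nC\big)\leq nI_T(\omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat Y_k$ consist of $Y_k^n$ and the private randomness of block $k$. Write $C^t=C_1\ldots C_t$ for the first $t$ messages. Let $\Phi_t$ be the expression~\eqref{eq:IT} with $Y_k$, $G_e$, and $J$ replaced by $\hat Y_k$, $G_e^n$, and $J^nC^t$. The private randomness cancels at $t=0$, so $\Phi_0=nI_T(\omega)$.

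The coefficients in Eq.~\eqref{eq:IT} sum to $m-(m-1)-1=0$. By the chain rule, we may therefore move $C^t$ to the left of the bar in every term without changing $\Phi_t$. Since $C_t$ is a function of $\hat Y_1\ldots\hat Y_mC^{t-1}$, it follows that
\begin{align}
\Phi_t-\Phi_{t-1}={}&\sum_kS\big(C_t\big|\hat Y_kG_{(k)}^nJ^nC^{t-1}\big)\nonumber\\
&-\sum_eS\big(C_t\big|G_e^nJ^nC^{t-1}\big).
\end{align}
Root the tree at the block that sends $C_t$. The term of this block in the first sum is zero. Pair every other vertex with the edge leading from it towards the root. This is a bijection onto the edges. The system on that edge is part of $G_{(k)}$, so by strong subadditivity each vertex term is at most the term of its edge. Hence $\Phi_t\leq\Phi_{t-1}$.

After the last message, expand $\Phi_t$ by Lemma~\ref{lem:expand}. In the term of the edge $e_k$, one argument contains $\hat Y_k$ and the other contains the data of the parent of $k$. Each key is a function of its owner's data and of $C$, which is conditioned on. Data processing completes the proof.
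\end{proof}

Lemma~\ref{lem:monotone} does not mention an adversary. To use it, we need to know for which systems $W$ a secure key must also be hidden from $W^n$.

Consider states $\rho_{\bA E'}$ and $\omega_{\bA W}$ with the same classical marginal on $\bA$. Following Ref.~\cite{KM77}, we call $E'$ \emph{less noisy} than $W$ if
\begin{equation}\label{eq:ln}
S(U|E'R)\leq S(U|WR)
\end{equation}
for every channel that maps $\bA$ to a finite classical variable $U$ and a system $R$. Here $R$ ranges over quantum systems, except that only classical $R$ is required when both $E'$ and $W$ are classical.

\begin{definition}
A state $\omega_{\bA W}$ is \emph{accessible} if there are an attack $\rho_{\bA E}$ with $\rho_{\bA}=\omega_{\bA}$ and a channel $E\to E'$ such that $E'$ is less noisy than $W$.
\end{definition}

The simplest case is $W=E'$, in which Eve can prepare $W$ herself. Only Theorem~\ref{thm:chsh} will need more than this.

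\begin{lemma}\label{lem:access}
Let $\omega_{\bA W}$ be accessible, and let a protocol be $\varepsilon$-secure against the attack that witnesses this. When it is run on $\omega_{\bA W}^{\otimes n}$, every party $i$ has
\[
S(K_i|W^nC)\geq(1-2\varepsilon)\ell-2 .
\]
\end{lemma}

\begin{proof}
Data processing and Fact~\ref{f:afw} give $S(K_i|E'^nC)\geq(1-2\varepsilon)\ell-2$. We now replace $E'$ by $W$ one round at a time, as in Refs.~\cite{KM77,GA10}. Prepare $E'_t$ and $W_t$ independently given the outputs $\bA_t$ of round $t$, and put
\[
R_t=CW_1\ldots W_{t-1}E'_{t+1}\ldots E'_n .
\]
Given $\bA_t$, the pair $K_iR_t$ is in a product state with $E'_tW_t$. Moreover, $R_t$ is classical if $E'$ and $W$ are. Equation~\eqref{eq:ln} thus gives $S(K_i|E'_tR_t)\leq S(K_i|W_tR_t)$. Chaining these inequalities over $t$ yields $S(K_i|E'^nC)\leq S(K_i|W^nC)$.
\end{proof}

\begin{definition}
The \emph{reduced tree-squashed entanglement} $\Et$ is the infimum of $I_T(\omega)/(m-1)$ over all tree extensions such that $\omega_{\bA JG_e}$ is accessible for every edge $e$.
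\end{definition}

Different edges may use different attacks. No attack has to make the whole of $JG$ accessible. We can now state the main result.

\begin{theorem}\label{thm:main}
For every $N\geq2$, every honest device, and every key-generating input $\hx$, in both the dev and the par scenario,
\begin{equation}
\KDI\leq\Et\leq\Emin\leq\Ec .
\end{equation}
More precisely, every $n$-round protocol that is $\varepsilon$-secure against all attacks satisfies
\begin{equation}\label{eq:finite}
(1-3\varepsilon)\ell\leq n\Et+3 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a tree extension whose marginals $\omega_{\bA JG_e}$ are all accessible, and run the protocol on $\omega^{\otimes n}$. The distribution $\omega_{\bA}$ is that of an attack, so two keys differ with probability at most $\varepsilon$. Fano's inequality gives $S(K_i|K_j)\leq\varepsilon\ell+1$.

The same protocol is secure against the attack attached to each edge. Lemma~\ref{lem:access} therefore applies to every $W=JG_e$, and
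\begin{align*}
I(K_i:K_j|J^nG_e^nC)&\geq S(K_i|J^nG_e^nC)-S(K_i|K_j)\\
&\geq(1-3\varepsilon)\ell-3 .
\end{align*}
Sum over the $m-1$ edges, apply Lemma~\ref{lem:monotone}, and take the infimum. This proves Eq.~\eqref{eq:finite}, and hence $\KDI\leq\Et$.

If all $G_e$ are trivial and $J=E'$, then $I_T$ is the total correlation~\eqref{eq:total}. Thus $\Et\leq\Emin$.
\end{proof}

The gain from using several attacks is limited as follows.

\begin{corollary}\label{cor:factor}
In the setting of Theorem~\ref{thm:main}, $\Kred\leq(N-1)\Et$.
\end{corollary}

\begin{proof}
Take a tree extension with accessible edge marginals. The last term of Eq.~\eqref{eq:expand} shows that $I_T\geq I(Y_m:Y_1\ldots Y_{m-1}|JG_{e_m})$. The right-hand side is the tree information of a two-block extension with common system $JG_{e_m}$. For that extension, the proof of Theorem~\ref{thm:main} uses security against one attack only, so it bounds $K_{DD}$ of that attack. Hence $\Kred\leq I_T$, and $m\leq N$ gives the claim.
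\end{proof}

\section{Gap between DI-CKA and reduced DD-CKA}\label{sec:gap}

In this section we construct a device that attains both the first inequality of Theorem~\ref{thm:main} and Corollary~\ref{cor:factor}. The parties sit on a ring, and each link supplies one random sign. The statistics certify that Eve has at most one bit of information about these signs. They do not reveal which link she has attacked.

Let $N\geq3$ and count modulo $N$. Link $i$ joins parties $i$ and $i+1$. Party $i$ holds a qubit $l_i$ of link $i-1$ and a qubit $r_i$ of link $i$. We write $X,Z$ for the Pauli operators and put $D_i=Z_{l_i}Z_{r_i}$. For each $j$, independently, the parties also hold classical signs $\mu^j_1,\ldots,\mu^j_N$, uniform subject to $\prod_i\mu^j_i=1$.

For each link $e$ we define a device $\mathcal R_e$. Every link other than $e$ carries $(|00\rangle+|11\rangle)/\sqrt2$. Link $e$ carries the equal mixture of $|00\rangle$ and $|11\rangle$, so Eve can learn its $Z$ value. Let $\gamma_j$ be the arc of the ring that joins parties $j$ and $j+1$ and avoids link $e$. Let $F_i^j$ be $\mu_i^j$ times the product of $X$ over those qubits of party $i$ that belong to links of $\gamma_j$. These observables have two properties.
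\begin{enumerate}
\item[(P1)] $F_i^j$ anticommutes with $D_i$ for $i\in\{j,j+1\}$ and commutes with it otherwise.
\item[(P2)] $\prod_iD_i$ and $\prod_iF_i^j$ equal $1$ on the shared state.
\end{enumerate}

On the key input, party $i$ measures $Z_{l_i}$ and $Z_{r_i}$. We let $\hx$ be the tuple of key inputs. It produces
\begin{equation}\label{eq:ring}
A_i=(\xi_{i-1},\xi_i),
\end{equation}
where the link signs $\xi_1,\ldots,\xi_N$ are uniform and independent.

The remaining inputs belong to tests labeled by $j$. In test $j$, party $j$ measures $F_j^j$. Party $j+1$ has two inputs, on which it measures $(D_{j+1}\pm F^j_{j+1})/\sqrt2$. Every other party is called a \emph{helper} and measures both $D_i$ and $F_i^j$. These are valid measurements by (P1).

\begin{lemma}\label{lem:same}
The devices $\mathcal R_1,\ldots,\mathcal R_N$ have the same behavior.
\end{lemma}

\begin{proof}
A behavior is determined by the expectations of products of output signs. Each is a linear combination, with coefficients independent of $e$, of expectations of monomials. In a monomial, each party contributes a product of $Z$ operators, or an operator $F^j_i$, or, as a helper, $D_iF_i^j$.

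A monomial without $F$ factors has the expectation of the corresponding product of the $\xi$'s, whatever $e$ is. A monomial with an $F$ factor vanishes on averaging over the signs $\mu$, unless all $N$ parties contribute an $F$ factor with the same $j$. In that case (P1) and (P2) reduce it to a product of helpers' $D_i$, which has no $F$ factor.
\end{proof}

We take any $\mathcal R_e$ as the honest device and call it the \emph{ring device}. The next lemma concerns all devices compatible with it, in any dimension.

\begin{lemma}\label{lem:secret}
In every attack on the ring device, the string $\mathbf d=(\xi_{i-1}\xi_i)_{i=1}^N$ is independent of $E$. Consequently,
\begin{equation}\label{eq:entropy}
S(\xi_1\ldots\xi_N|E)\geq N-1 .
\end{equation}
\end{lemma}

\begin{proof}
By local Naimark dilations we may assume projective measurements on a pure state $\Psi$ that includes $E$. In this proof, $D_i$ denotes the observable given by the product of the two key outputs of party $i$. The behavior implies $\prod_iD_i\Psi=\Psi$.

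Fix $j$. For a helper $i$, let $D_i'$ be the observable of its first output in test $j$. The behavior also implies $D_i'\prod_{k\neq i}D_k\Psi=\Psi$, and so $D'_i\Psi=D_i\Psi$. Operators of different parties commute. For every $\mathbf d$ with $\prod_id_i=1$ we therefore have
\begin{equation}\label{eq:vectors}
\prod_i\frac{1+d_iD_i}2\Psi=\frac{1+d_jD_j}2\prod_{i\neq j,j+1}\frac{1+d_iD'_i}2\Psi .
\end{equation}
The projector of party $j+1$ has been dropped using $\prod_iD_i\Psi=\Psi$. Let $\tau_{\mathbf d}$ be Eve's subnormalized marginal of this vector.

Condition on outcomes $(d_i,f_i)$ of the helpers in test $j$. Let $\delta$ and $\varphi$ be the products of the helpers' $d_i$ and $f_i$. The conditional behavior of parties $j$ and $j+1$ can be computed in $\mathcal R_e$. By (P1) and (P2), the two test outputs of party $j+1$ have correlation $\delta/\sqrt2$ with $D_j$ and $\pm\varphi/\sqrt2$ with the test output of party $j$. Up to relabeling, this is the CHSH value $2\sqrt2$. By Fact~\ref{f:chsh}, the outcome of $D_j$ is then uniform and independent of $E$.

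Summing over the $f_i$ and using Eq.~\eqref{eq:vectors}, we see that $\tau_{\mathbf d}$ is unchanged when $d_j$ and $d_{j+1}$ are both flipped. Such flips connect all $2^{N-1}$ possible strings, so $\tau_{\mathbf d}$ does not depend on $\mathbf d$. Equation~\eqref{eq:entropy} follows because $\mathbf d$ is a function of the $\xi$'s.
\end{proof}

\begin{theorem}\label{thm:gap}
For every $N\geq3$, the ring device in the dev scenario satisfies
\begin{align}
\KDI&=\Et=\frac1{N-1},\label{eq:gap1}\\
\Kred&=\Emin=\Ec=1.\label{eq:gap2}
\end{align}
No other key-generating input, and no distribution of announced inputs, gives a DI rate above $1/(N-1)$.
\end{theorem}

\begin{proof}
\emph{Upper bound on the DI rate.} Let $T$ be the path $1,2,\ldots,N$, whose edges are the links $1,\ldots,N-1$. Take $J$ trivial and $G_e=\xi_e$. By Lemma~\ref{lem:same}, $G_e$ is accessible through $\mathcal R_e$. Equation~\eqref{eq:ring} gives
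\[
I_T=2N-(N-1)-N=1 .
\]
Hence $\Et\leq1/(N-1)$.

\emph{Lower bound on the DI rate.} Use one round for each $k=2,\ldots,N$. In that round, all parties except $1$ and $k$ announce their $d_i$. Party $k$ can then compute $d_1$. By Lemma~\ref{lem:secret}, $d_1$ remains uniform and secret in every attack. Party $1$ uses these $N-1$ signs as one-time pads to send one fresh random bit to everybody. With Theorem~\ref{thm:main}, this proves Eq.~\eqref{eq:gap1}.

\emph{The rate against a known attack.} Fix any attack and put $h_e=S(\xi_e|\xi_1\ldots\xi_{e-1}E)\in[0,1]$. By Eq.~\eqref{eq:entropy}, $\sum_e(1-h_e)\leq1$. Choose a probability vector $(\lambda_e)$ with $\lambda_e\geq1-h_e$, and fix $0<\eta<1$. We ignore the rounding of lengths.

By Fact~\ref{f:pa}, the two ends of link $e$ can hash $\xi_e^n$ to $(1-\eta)(1-\lambda_e)n$ bits. These are asymptotically uniform and independent of $E^n$, of $\xi_1^n\ldots\xi^n_{e-1}$, and of the public seeds. By the triangle inequality, the $N$ link keys are asymptotically jointly uniform and secret.

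For each link $f$, party $1$ now draws $(1-\eta)\lambda_fn$ random bits. They are relayed to everybody, under one-time pads, along the path that omits link $f$. The load on link $e$ is $(1-\eta)n\sum_{f\neq e}\lambda_f$, which is the length of its key. The parties obtain $(1-\eta)n$ conference key bits. Thus $K_{DD}\geq1$ for every attack, and $\Kred\geq1$.

In the device $\mathcal R_e$ with $E'=\xi_e$, the total correlation is $(2N-2)-(N-1)=N-1$. So $\Ec\leq1$, and Eq.~\eqref{eq:chain} gives Eq.~\eqref{eq:gap2}.

\emph{Other inputs.} Suppose first that the inputs do not all belong to one test. Then every monomial with an $F$ factor vanishes, also when multiplied by Eve's copy of $\xi_e$. So in $\mathcal R_e$ the outputs, jointly with $\xi_e$, are distributed as local random functions of the pairs~\eqref{eq:ring}. Specifically, an $F$ output is a fresh sign, and an output of $(D_i\pm F_i^j)/\sqrt2$ is a noisy copy of $d_i$. These functions do not depend on $e$. Lemma~\ref{lem:expand} gives $I_T\leq1$ with $G_e=\xi_e$.

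Suppose next that all inputs belong to test $j$. The only nonempty product of output signs with nonzero expectation is the product of the $F$ outputs and the output of party $j+1$. Every output string then has at most twice its uniform probability, so the total correlation is at most $1$. Trivial systems $G_e$ give $I_T\leq1$.

For announced random inputs, take $J=\mathbf x$ and choose the $G_e$ as above for each $\mathbf x$. Then $JG_e$ is accessible through $\mathcal R_e$, and $I_T$ is an average of numbers that are at most $1$.
\end{proof}

\section{Bounds on the rate of the parity CHSH protocol}\label{sec:chsh}

In this section we apply Theorem~\ref{thm:main} to the device of Ref.~\cite{RMW18}, with its full statistics tested. The parties share an $N$-qubit GHZ state, and each measures $Z$ on the key input. One party, Bob, has two test inputs and measures $(Z\pm X)/\sqrt2$. Every other party has one test input and measures $X$. We call one of these parties Alice. Depolarizing noise of strength $\nu=1-v$ on a qubit amounts to flipping its owner's output with probability $\nu/2$.

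Our attacks are mixtures of branches of the following form. The devices share a uniform sign $b$ and the state
\begin{equation}\label{eq:branch}
\sqrt{1-p}\,|b\rangle^{\otimes N}+\sqrt p\,|{-b}\rangle^{\otimes N},
\end{equation}
written in the eigenbasis of $Z$. On test inputs, Bob measures $\cos\theta\,Z\pm\sin\theta\,X$ and the others measure $X$. On the key input, a party measures $Z$ and obtains a sign $s$. It then outputs a prescribed function of $s$, $b$, and shared randomness. Eve knows $b$ and the branch.

A product of $X$ operators and $Z$-diagonal operators has zero expectation in the state~\eqref{eq:branch} if it contains $X$ on some but not all qubits. Hence the only nonzero correlators involving an $X$ output are those of all $N$ test outputs. They equal $\pm u$, with
\[
u=2\sqrt{p(1-p)}\,\sin\theta .
\]
In correlators without an $X$ output, Bob's test output acts as $s\cos\theta$. Our branches will be symmetric under a global flip of $b$, $s$, and the key outputs, so such correlators vanish at odd order. The honest behavior has the same pattern of zeros. It suffices to achieve an average $u$ at least as large as the honest one, since Alice's device can reduce $u$ by randomly flipping its test output.

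We start with the example studied in Ref.~\cite{HWD22}.

\begin{proposition}\label{prop:three}
Let $N=3$, with noise $\nu$ on each qubit. In the dev scenario, $\KDI=\Et=0$ for $0.088\leq\nu\leq1$.
\end{proposition}

\begin{proof}
In the honest behavior, each party alone disagrees with the other two key outputs with probability $q=(1-v^2)/4$. Bob's test outputs have correlation $v^2/\sqrt2$ with each of the other key outputs, and $u=v^3/\sqrt2$.

Let $v=0.912$ and $w=0.85$. With probability $1-w$, use $p=1/2$ and $\theta=\pi/2$, and let all key outputs be $b$. With probability $w$, use $p=3q/w$ and the acute angle $\theta$ with $(w-2q)\cos\theta=v^2/\sqrt2$. In this branch Bob's key output is $b$. The other two parties output $(b,b)$ if $s=b$. If $s=-b$, they output one of the three other pairs, chosen uniformly by shared randomness.

Each pattern of disagreement has probability $q$. Bob's test outputs have correlation $[(w-3q)+q]\cos\theta=v^2/\sqrt2$ with each of the other key outputs. Finally,
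\[
1-w+2\sqrt{3q(w-3q)}\,\sin\theta>0.537>v^3/\sqrt2 .
\]
So we obtain a compatible device in which Eve knows Bob's key output. For larger $\nu$, add independent output flips known to Eve. The partition that separates Bob from the rest, with $J$ equal to his key output and $G$ trivial, has $I_T=0$.
\end{proof}

The parity CHSH value of this device is $\sqrt2(v^2+v^3)$, which exceeds the local bound $2$ for $\nu\leq0.130$. For comparison, Ref.~\cite{IRBT26} obtains a key up to $\nu\approx0.075$ under the same noise, with optimized test angles. The proof above also gives $\Emin=0$. The next example separates the two bounds.

\begin{theorem}\label{thm:chsh}
Let $N\geq2$, with noise $\nu$ on Bob's qubit only. In the dev scenario,
\begin{enumerate}
\item[(a)] $\KDI=\Et=0$ for $0.1884\leq\nu\leq1$;
\item[(b)] $\Ec\geq\Emin>0$ for $0\leq\nu\leq0.1885$.
\end{enumerate}
\end{theorem}

\begin{proof}
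All parties other than Bob have the same key output $A$. Its correlation with Bob's key output $B$ is $v$. Its correlation with each of his test outputs is $v/\sqrt2$, and $u=v/\sqrt2$.

(a) Let $v=0.8116$, $Q=\nu/2=0.0942$, $w_0=0.294$, $w=0.705$, and $\zeta=0.001$. We use three branches.
\begin{enumerate}
\item With probability $w_0$, take $p=1/2$ and $\theta=\pi/2$, and set $A=B=b$.
\item With probability $w$, take $p=Q/w$ and the acute angle with $w\cos\theta=(v-\zeta)/\sqrt2$. Set $A=s$ and $B=b$.
\item With probability $\zeta$, take $p=1/2$ and $\theta=\pi/4$, and set $A=B=s$.
\end{enumerate}
The two correlations involving $A$ have their honest values by construction. The average $u$ is large enough because, with the angle of the second branch,
\[
w_0+2\sqrt{Q(w-Q)}\,\sin\theta>0.5733>(v-\zeta)/\sqrt2 .
\]

Let Eve's classical variable $L$ record the branch and, in the first two branches, the sign $b$. We describe each value of $L$ by twice its joint probabilities with $AB$, in the order $({++},{-+},{+-},{--})$. The five vectors are
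\[
(w_0,0,0,0),\qquad(w-Q,Q,0,0),
\]
their reversals, and $(\zeta,0,0,\zeta)$. Define a second variable $L'$ by the vectors
\[
(\zeta,2\zeta,0,0),\qquad(1-Q-2\zeta,Q-2\zeta,0,0),
\]
their reversals, and $(\zeta,0,0,\zeta)$. Both lists sum to $(1-Q,Q,Q,1-Q)$.

Let $J$ be obtained from $L'$ by merging $(\zeta,2\zeta,0,0)$, its reversal, and $(\zeta,0,0,\zeta)$. Their sum is $2\zeta(1,1,1,1)$, and the other two values fix $B$. Hence $I(A:B|J)=0$. If $L$ is less noisy than $L'$, then $J$ is accessible, and separating Bob from the rest gives $\Et=0$.

By Jensen's inequality, it suffices to show that $S(L)-S(L')$ is concave in the distribution of $AB$, with the two channels from $AB$ held fixed~\cite{vD97}. Write that distribution as the honest one multiplied entrywise by $(y_1,y_2,y_3,y_4)$. The common vector cancels, and the difference is a positive multiple of $g(y_1,y_2)+g(y_4,y_3)$. With $\chi(t)=-t\ln t$,
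\begin{align*}
g(y_1,y_2)={}&\chi(w_0y_1)+\chi\big((w-Q)y_1+Qy_2\big)\\
&-\chi(\zeta y_1+2\zeta y_2)\\
&-\chi\big((1-Q-2\zeta)y_1+(Q-2\zeta)y_2\big).
\end{align*}
The first two arguments have the same sum as the last two, so $g$ is homogeneous of degree one. It is therefore concave if $x\mapsto g(1,x)$ is.

Put $c_1=2\zeta$ and $c_2=Q-2\zeta$. Put also $r=(w-Q)/Q$, $r_1=1/2$, and $r_2=(1-Q-2\zeta)/c_2$, so that $r_1<r<r_2$. Then
\begin{align*}
-\frac{d^2g(1,x)}{dx^2}&=\frac Q{r+x}-\frac{c_1}{r_1+x}-\frac{c_2}{r_2+x}\\
&=\frac{c_2(r_2-r)\frac{r_1+x}{r_2+x}-c_1(r-r_1)}{(r+x)(r_1+x)} .
\end{align*}
The numerator increases with $x$, and at $x=0$ it exceeds $0.015-0.012$. This proves (a) at $\nu=0.1884$.

For larger $\nu$, flip Bob's outputs by a further independent sign, and append this sign to both $L$ and $J$. Conditional independence is preserved. So is Eq.~\eqref{eq:ln}, because the sign can be absorbed into $R$.

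(b) We use a tilted CHSH inequality of the type in Ref.~\cite{AMP12}. Let $\beta=5/8$ and $\alpha=\sqrt{80/89}$, so that $\sqrt{(1+\alpha^2)(1+\beta^2)}=1+\beta$. Take any compatible device, with projective measurements. Let $O$ be Alice's key observable, and let $O'$ be the product of the test observables of all parties other than Bob. Let $B_0,B_1$ be Bob's test observables, and put $B_\pm=(B_0\pm B_1)/2$. We claim that
\begin{equation}\label{eq:tilted}
\pm\beta O+\alpha\,O\otimes B_++O'\otimes B_-\leq1+\beta .
\end{equation}

By Fact~\ref{f:jordan}, we may take $B_+=cZ$ and $B_-=\sqrt{1-c^2}\,X$ with $0\leq c\leq1$. In Bob's $Z$ basis, the diagonal blocks of the operator have norms $\beta+\alpha c$ and $|\beta-\alpha c|$. The off-diagonal blocks have norm $\sqrt{1-c^2}$. The operator is bounded by the largest eigenvalue of this matrix of norms, which is
\[
\max\{\beta,\alpha c\}+\sqrt{\min\{\beta,\alpha c\}^2+1-c^2}.
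\]
If $\alpha c\leq\beta$, this is at most $\beta+1$, since $\alpha<1$. Otherwise the Cauchy--Schwarz inequality bounds it by $\sqrt{(1+\alpha^2)(1+\beta^2)}$. This proves Eq.~\eqref{eq:tilted}.

Now take any channel $E\to E'$ and let $\iota=I(A:B|E')$. By Fact~\ref{f:fr}, Eve can produce a sign whose correlation with $A$ is at least $v-2\sqrt\iota$. Apply Eq.~\eqref{eq:tilted} conditioned on her sign and average. We obtain
\[
\beta(v-2\sqrt\iota)+(1+\alpha)v/\sqrt2\leq13/8 .
\]
Since $\beta+(1+\alpha)/\sqrt2>2.0025$ and $v\geq0.8115$, this forces $\sqrt\iota>2\times10^{-5}$ for all devices and channels.

Finally, take any partition and list Bob's block first. Every later block contains a copy of $A$, so each of the $m-1$ terms in Eq.~\eqref{eq:total} is at least $\iota$. Hence $\Emin>0$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have bounded the DI conference key rate, for iid devices with fixed or announced inputs, by a quantity that never exceeds the reduced c-squashed entanglement. For the ring device it gives the exact rate, which is $N-1$ times smaller than the rate against the worst known attack. For three or more parties, finding the worst attack is therefore not enough to determine the DI rate.

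The ring device was designed to show this effect. We do not know whether several attacks also help for noisy GHZ devices. The separation we proved for those devices is qualitative, since both the noise interval and the lower bound on $\Emin$ are very small.

For two parties a tree has a single edge, so our method does not decide whether $\KDI=\Kred$ in that case. Protocols that keep their inputs private, or choose them adaptively, also remain to be treated.

\appendix
\section{Standard statements}

The following published results are used above. Trace distance means half the trace norm, and $E$ may be any separable quantum system.

\begin{fact}[continuity~\cite{Win16}]\label{f:afw}
If two states of $KE$ are within trace distance $\varepsilon$ and $K$ has dimension $2^\ell$, then their values of $S(K|E)$ differ by at most $2\varepsilon\ell+2$.
\end{fact}

\begin{fact}[maximal CHSH violation~\cite{SW87,Pir09}]\label{f:chsh}
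If two parties attain the CHSH value $2\sqrt2$, then the outcome of each of their measurements is uniform and in a product state with any third system.
\end{fact}

\begin{fact}[privacy amplification~\cite{Ren05,FAR11,BFS16}]\label{f:pa}
Let $\xi$ be a finite classical variable and let $0\leq R<S(\xi|E)$. On $n$ copies, two-universal hashing of $\xi^n$ gives $\lfloor nR\rfloor$ bits that are uniform and independent of $E^n$ and the seed, up to a trace distance that tends to zero.
\end{fact}

\begin{fact}[two projections~\cite{Hal69}]\label{f:jordan}
Any two $\pm1$-valued observables are unitarily equivalent to the restriction, to an invariant subspace, of a direct integral of the qubit pairs $cZ\pm\sqrt{1-c^2}\,X$ with $0\leq c\leq1$.
\end{fact}

\begin{fact}[recovery~\cite{FR15}]\label{f:fr}
For every state $\rho_{ABE}$ there is a channel $E\to BE$ that maps $\rho_{AE}$ to a state whose root fidelity with $\rho_{ABE}$ is at least $2^{-I(A:B|E)/2}$. Their trace distance is then at most $\sqrt{I(A:B|E)}$.
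\end{fact}

\end{document}
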